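# The PWLR Separation Set: Which Numbers of Iterations Tell Two Graphs Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the set of iteration numbers $(k_1,k_2)$ at which the Persistent Weisfeiler-Lehman Random walk (PWLR) representation separates two given graphs. We prove that this set is always cut out by parity conditions and finitely many inequalities $\alpha^{k_1}\beta^{k_2}>\gamma$. For graphs with algebraic weights and attributes, every such set with algebraic constants occurs, and the assertion that no others occur is equivalent to the real four exponentials conjecture. That conjecture also makes PWLR equivalence decidable. We then determine how late separation can begin. There are unweighted graphs with $n$ nodes and two labels that PWLR separates, but only after $n^{\Omega(n^2)}$ iterations. This order is optimal for each of the two kinds of iteration.

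## 1 Introduction

Many graph representations propagate node labels for a number of rounds and then summarize the result. The PWLR scheme of Park et al. [1] uses $k_1$ normalized Weisfeiler-Lehman (WL) rounds and $k_2$ random walk (RW) rounds. Following Rieck et al. [2], it summarizes the result by persistent homology.

**[Related Works]** The classical WL procedure stabilizes within $n-1$ rounds, which is tight [3]. Linearly many steps also suffice for comparing walk counts [4]. Rankings can settle more slowly: Peserico and Pretto [5] proved exponential lower bounds for the HITS algorithm, with exponents of order at most $n\log n$. Studies of the expressivity of graph persistence [6, 7] ask what a suitable filtration can distinguish. We know of no earlier bound on the number of iterations that PWLR needs.

The number-theoretic tools we use are standard for signs of linear recurrences [8] and for inequalities between powers of two bases [9]. Chistikov et al. [10] met the four exponentials conjecture when comparing weighted automata. Our lower bound raises an exponentially small quantity to a power of order $n$. This device comes from Mignotte's polynomials, and Abrams et al. [11] used it for non-symmetric integer matrices.

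**[Motivation]** Park et al. search the grid $0\le k_1,k_2\le 29$. If two graphs agree on such a grid, what can happen outside it? The usual stabilization arguments do not apply. Persistence depends on the order of the edge heights, and the two parameters govern operators that need not commute.

**[Contributions]** Our results are the following.

- The **shape** of all separation sets, with an exact classification that is **equivalent to the real four exponentials conjecture** (Theorem 2.4).
- **Decidability** of PWLR equivalence under that conjecture (Theorem 2.4).
- The **optimal number of iterations** of either kind, $\Delta^{\Theta(n^2)}$ for maximum degree $\Delta$ (Theorems 2.5 and 2.6).

## 2 The PWLR Separation Set

**[Definitions]** Graphs are finite, connected, undirected and without self-loops. A *labelled graph* has unit edge weights and one-hot node labels. An *algebraic graph* has positive real algebraic edge weights and real algebraic node attributes of either sign. We write $\mathbb N=\{0,1,\dots\}$, $k=(k_1,k_2)$, $|k|=k_1+k_2$ and $0^0=1$.

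Let $A$, $D$ and $X$ be the adjacency, degree and attribute matrices. Put
$$W=A+I,\qquad R=D+I,\qquad M=R^{-1}W,\qquad X^{[k]}=(M^T)^{k_2}M^{k_1}X .$$
The *height* of an edge $uv$ is $\|X^{[k]}(u)-X^{[k]}(v)\|_1$, as in the experiments of [1]. Insert the edges in order of height. The sorted list $\varphi_{H_0}^{[k]}$ holds the heights of the edges that merge components, and $\varphi_{H_1}^{[k]}$ holds the remaining heights. The additive bias in [1] does not affect equality, so we omit it.

**Definition 2.1.** The *separation set* $\operatorname{Sep}(G,G')$ consists of all $k\in\mathbb N^2$ at which the pairs $(\varphi^{[k]}_{H_0},\varphi^{[k]}_{H_1})$ of $G$ and $G'$ differ.

**[Universality]** An *exponential sum* is a function $F(k)=\sum_j c_j\alpha_j^{k_1}\beta_j^{k_2}$ with finitely many terms and real algebraic $c_j,\alpha_j,\beta_j$. The following proposition is proved in Appendix C.1.

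**Proposition 2.2.** *A subset of $\mathbb N^2$ is the separation set of two algebraic graphs if and only if it is a finite Boolean combination of sets $\{F>0\}$, where each $F$ is an exponential sum.*

**[Shape]** Sums with many terms turn out to produce only straight boundaries.

**Definition 2.3.** A subset of $\mathbb N^2$ is *polygonal* if it is a finite Boolean combination of the sets $\{k_1\text{ even}\}$, $\{k_2\text{ even}\}$ and half-planes $\{\alpha^{k_1}\beta^{k_2}>\gamma\}$ with real $\alpha,\beta,\gamma>0$. It is *algebraically polygonal* if all these constants can be chosen algebraic.

Let $\mathcal L$ be the $\mathbb Q$-vector space of real logarithms of positive algebraic numbers. The real four exponentials conjecture [12] reads as follows.

> **(4E)** If a $2\times2$ matrix with entries in $\mathcal L$ is singular, then its rows or its columns are linearly dependent over $\mathbb Q$.

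**Theorem 2.4 (Shape).** *For pairs of algebraic graphs the following hold.*

1. *Every separation set is polygonal.*
2. *Every algebraically polygonal set is a separation set.*
3. *All separation sets are algebraically polygonal if and only if (4E) holds.*
4. *If (4E) holds, an algorithm computes such a description of $\operatorname{Sep}(G,G')$ and decides whether the set is empty.*

The proof is in Appendix C.2. Statement (4E) follows from Schanuel's conjecture, of which a proof with a Lean formalization was announced in December 2026 [13]. We have not checked that proof, so we keep (4E) explicit. If the proof is correct, the classification and the algorithm are unconditional.

**[Number of Iterations]** We next ask how far from the origin the separation set of two labelled graphs can start. These results use no conjecture.

**Theorem 2.5 (Late separation).** *There are constants $c,\Delta_0>0$ with the following property. Whenever $\Delta_0\le\Delta\le n$, there are labelled graphs $G,G'$ with two labels, at most $n$ nodes and maximum degree at most $\Delta$ such that:*

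- *$\operatorname{Sep}(G,G')$ contains no point with $k_1,k_2\le\Delta^{cn^2}$;*
- *$\operatorname{Sep}(G,G')$ contains $(j,0)$ and $(0,j)$ for all sufficiently large $j$.*

**Theorem 2.6 (Stabilization).** *There is a constant $C$ with the following property. Let $G,G'$ be labelled graphs with at most $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. For $k_2\ge(1+k_1)\Delta^{Cn^2}$, membership of $k$ in $\operatorname{Sep}(G,G')$ depends only on $k_1$ and the parity of $k_2$. The same holds with $k_1$ and $k_2$ exchanged.*

The proofs are in Appendices C.3 and C.4. Together they give matching bounds.

**Corollary 2.7.** *Let $\Delta_0\le\Delta\le n$. Among pairs of such graphs that are separated at some $(k_1,0)$, the least such $k_1$ is $\Delta^{\Theta(n^2)}$ in the worst case. The same holds for $(0,k_2)$. Without a degree bound, both numbers are $n^{\Theta(n^2)}$.*

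## 3 Examples

For a sum $F$ with $d$ terms, Appendix C.1 realizes $\{F>0\}$ by two weighted graphs with $8d+17$ nodes. At every $k$ the two graphs have the same node features and the same multiset of heights, so only the persistence step separates them.

**[An irrational boundary]** The sum $2^{k_1}-3^{k_2}$ gives two graphs with 33 nodes that are separated exactly when $k_1>k_2\log_2 3$.

**[A single point]** The sum $1-(2^{k_1}-2^{30})^2-(2^{k_2}-2^{30})^2$ has five terms. It gives two graphs with 57 nodes that are separated at $(30,30)$ and nowhere else.

## 4 Conclusion

The iteration numbers at which PWLR separates two graphs form a polygonal set, which may begin only after $n^{\Omega(n^2)}$ rounds. These are worst-case statements about exact arithmetic, and they do not predict accuracy on benchmarks. One quantitative question remains open. When both parameters vary freely, Theorem 2.5 bounds the necessary grid size for labelled graphs from below, and (4E) makes that size computable. We have no explicit upper bound for it.

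# Appendix

- Appendix A fixes notation.
- Appendix B states the published results that we use.
- Appendix C proves Proposition 2.2 and Theorems 2.4, 2.5 and 2.6.

## A Notations

| Notation | Meaning |
|---|---|
| $G_{\le h}$ | All nodes of $G$, with the edges of height at most $h$ |
| $\beta_0,\beta_1$ | Numbers of components and of independent cycles |
| Closed degree of $v$ | The entry $R_{vv}$ |
| $X_i$ | The $i$-th column of $X$ |
| $\lVert\cdot\rVert$ | The Euclidean norm or its operator norm |

## B Mathematical Background

**Theorem B.1** (special case of [14, Theorem 2]). *Let $x_1(k),\dots,x_d(k)$ be monomials $c\alpha^{k_1}\beta^{k_2}$ with nonzero real algebraic $c,\alpha,\beta$. For every $\epsilon>0$ there is $C>0$ such that $|\sum_i x_i(k)|\ge Ce^{-\epsilon|k|}\max_i|x_i(k)|$ whenever no nonempty subsum vanishes.*

**Theorem B.2** (Baker [15]). *For $\ell\in\mathcal L^2$ and $\gamma\in\mathcal L$ there is a computable $C$ such that, for all $k\in\mathbb N^2$, the number $|\langle\ell,k\rangle-\gamma|$ is zero or at least $(|k|+2)^{-C}$.*

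**Theorem B.3** (Masser [16]). *A basis of the lattice of integer linear relations among given elements of $\mathcal L$ is computable.*

**Theorem B.4** (Six exponentials [12]). *If a $2\times3$ matrix with entries in $\mathcal L$ has rank one, then its rows or its columns are linearly dependent over $\mathbb Q$.*

**Theorem B.5** (Kronecker). *If $\ell_1>0>\ell_2$ and $\ell_1/\ell_2\notin\mathbb Q$, then every nonempty open interval contains $\langle\ell,k\rangle$ for infinitely many $k\in(2\mathbb N)^2$.*

## C Proofs

The list $\varphi_{H_0}$ has $|V|-\beta_0(G_{\le h})$ entries of size at most $h$, and $\varphi_{H_1}$ has $\beta_1(G_{\le h})$ such entries. In particular, ties do not matter. If $G$ and $G'$ have equally many nodes and the same multiset of heights at $k$, Euler's formula gives
$$k\in\operatorname{Sep}(G,G')\iff \beta_0(G_{\le h})\ne\beta_0(G'_{\le h})\text{ for some }h. \tag{1}$$

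Both of our constructions start from a *signed system*. This consists of a symmetric matrix $S$, a positive diagonal matrix $\rho$ and a vector $x$. With $T=\rho^{-1/2}S\rho^{-1/2}$, its *output* is
$$f_k=(S\rho^{-1})^{k_2}(\rho^{-1}S)^{k_1}x=\rho^{1/2}T^{k_2}\rho^{-1}T^{k_1}\rho^{1/2}x. \tag{2}$$

### C.1 Proof of Proposition 2.2

**From graphs to sums.** Form $M$ and $X$ for the disjoint union of $G$ and $G'$, which has $N$ nodes. Consider the finitely many functions
$$F(k)=\sum_i\langle M^{k_2}u_i,\,M^{k_1}X_i\rangle,\qquad u_i\in\{-2,\dots,2\}^N. \tag{3}$$
They are exponential sums, because $M$ is similar to the symmetric matrix $R^{-1/2}WR^{-1/2}$.

Every coordinate difference along an edge has the form (3). Once the signs of these differences are fixed, every difference of two heights has that form too. So the signs of the functions (3) determine the order of all heights, including ties. This order determines whether $k\in\operatorname{Sep}(G,G')$. The resulting Boolean combination is computable.

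**A normal form.** For the converse, let $F$ be an exponential sum. For a suitable integer $b\ge1$, the numbers $b^{|k|+1}F(k)$ are algebraic integers in a fixed number field, with conjugates of size $e^{O(|k|+1)}$. Taking norms gives a rational $\eta>0$ such that $F(k)\neq0$ implies $|F(k)|>\eta^{|k|+1}$. Hence
$$\{F\le0\}=\{\eta^{|k|+1}-F>0\}.$$
Every Boolean combination can therefore be written as
$$Z=\bigcup_{j=1}^s\ \bigcap_{i\in Q_j}\{F_i>0\},\qquad Q_j\ne\emptyset .$$
After multiplying by $\eta^{|k|+1}$ for a small rational $\eta$, we may assume $|F_i|\le1$ on $\mathbb N^2$.

**From sums to signed systems.** For a monomial $c\alpha^{k_1}\beta^{k_2}$, take
$$T=\operatorname{diag}(\beta,\alpha,\alpha,\alpha),\quad B=\begin{pmatrix}1&0&\frac12&0\\0&1&\frac12&0\\\frac12&\frac12&1&0\\0&0&0&1\end{pmatrix},\quad u=\begin{pmatrix}1\\-1\\0\\1\end{pmatrix},\quad y=c\begin{pmatrix}0\\0\\2\\1\end{pmatrix}.$$
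Then $B$ is positive definite, $Bu=u$, and $u^TT^{k_2}BT^{k_1}y=c\alpha^{k_1}\beta^{k_2}$. Direct sums represent any exponential sum in this way.

Rescale $u$ and $y$ so that $\|u\|=1$, and pass to an algebraic orthonormal eigenbasis of $B$ containing $u$. Put $\rho=B^{-1}$, $S=\rho^{1/2}T\rho^{1/2}$ and $x=\rho^{-1/2}y$. By (2), the sum is the coordinate of the output belonging to $u$.

Taking one more direct sum, we obtain a system on an index set $\mathcal I$ with distinct indices $w_i$ such that
$$f_k(w_i)=3+F_i(k).$$
Multiplying $S$ and $\rho$ by a common positive factor preserves the output. So we may assume that every diagonal entry of $\rho$ is at least $|\mathcal I|+2s+1$.

**From signed systems to graphs.** Choose a rational $0<\varepsilon<1$ with $\varepsilon|S_{vw}|<1$ for all $v,w$. Build $G$ and $G'$ as follows.

- Each $v\in\mathcal I$ gives nodes $v^+,v^-$ with attributes $x_v,-x_v$. They are joined with weight $1-\varepsilon S_{vv}$.
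- For $v\ne w$, join $v^\sigma$ to $w^\tau$ with weight $1+\sigma\tau\varepsilon S_{vw}/2$.
- Each $j\le s$ gives a set $Y_j$ of eight nodes, four with attribute $1$ and four with attribute $-1$. They form two alternating 4-cycles in $G$ and one alternating 8-cycle in $G'$, with weights $(1-\varepsilon)/2$.
- For $i\in Q_j$, join every node of $Y_j$ to both $w_i^+$ and $w_i^-$ with weight $1/(2|Q_j|)$.

The nodes of $Y_j$ now have closed degree $r=3-\varepsilon$. The nodes $v^\pm$ have equal closed degree, at most $2|\mathcal I|+4s+1<r\rho_v$. Add a hub with attribute $0$, and join it to each $v^\pm$ so as to raise this degree to $r\rho_v$.

Consider functions with values $\pm f(v)$ at $v^\pm$, a multiple of the attribute on each $Y_j$, and $0$ at the hub. In both graphs, $W$ and $R$ preserve this space. They act on $f$ as $\varepsilon S$ and $r\rho$, and on each $Y_j$ as $\varepsilon$ and $r$.

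In units of $(\varepsilon/r)^{|k|}$, the features are therefore $\pm f_k(v)$ at $v^\pm$ and $\pm1$ on $Y_j$. The cycle edges have height $2$. An edge from $Y_j$ to $w_i^\pm$ has height $2+F_i(k)$ if the signs match, and $4+F_i(k)$ otherwise.

For $h<2$ the sublevel graphs coincide. Let $h\ge2$. If $2+F_i(k)\le h$ for some $i\in Q_j$, then $w_i^+$ joins the positive nodes of $Y_j$, so $Y_j$ lies in one component of each graph. Otherwise no edge leaves $Y_j$, and it forms two components of $G_{\le h}$ and one of $G'_{\le h}$. Thus
$$\beta_0(G_{\le h})-\beta_0(G'_{\le h})=\#\{j:\ F_i(k)>h-2\text{ for all }i\in Q_j\}.$$
By (1), $\operatorname{Sep}(G,G')=Z$. ∎

### C.2 Proof of Theorem 2.4

Part 2 follows from Proposition 2.2, using $(-1)^{k_1}$ and $(-1)^{k_2}$ for the parity conditions.

For the other parts, note that rational half-planes and finite sets are algebraically polygonal. Split each coordinate into the cases zero, positive even, and odd. In each case an exponential sum agrees with one that has positive bases. So it suffices to describe $\{F>0\}$ for
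$$F(k)=\sum_{\omega\in\Omega}c_\omega e^{\langle\omega,k\rangle},\qquad \emptyset\neq\Omega\subset\mathcal L^2,\quad c_\omega\ne0 .$$

**Polygonal shape.** Fix a direction $\xi\ge0$ with $\xi_1+\xi_2=1$. The points of $\Omega$ maximizing $\langle\omega,\xi\rangle$ are collinear. Write them as $\omega_j=\omega_0+\theta_j\ell$, where $\ell\neq0$ and $0=\theta_0<\dots<\theta_d$.

On a closed neighbourhood of $\xi$ with rational endpoints, every other point of $\Omega$ satisfies $\langle\omega_0-\omega,\xi'\rangle>\epsilon$ for some rational $\epsilon>0$. In the corresponding cone,
$$e^{-\langle\omega_0,k\rangle}F(k)=g(t)+O(e^{-\epsilon|k|}),\qquad t=\langle\ell,k\rangle,\quad g(t)=\sum_{j=0}^d c_{\omega_j}e^{\theta_jt}. \tag{4}$$
Finitely many such cones cover the quadrant. The function $g$ is bounded away from zero for large $|t|$. By Rolle's theorem, each of its nonempty subsums has finitely many real zeros.

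*Rational case: $d=0$, or $\ell$ is proportional to an integer vector.* Take $\ell\in\mathbb Z^2$. For large $|t|$ and $|k|$, equation (4) shows that the sign of $F$ depends only on the sign of $t$. Bounded values of $t$ give finitely many lattice lines. Along each, $F$ is a one-variable exponential sum with positive algebraic bases, so its sign is eventually constant. Hence rational half-planes describe $\{F>0\}$ in this cone. All thresholds come from comparison with a dominant term and are computable.

*Irrational case.* Here $k\mapsto t$ is injective, so subsums of $g(t)$ vanish at only finitely many $k$. Theorem B.1 gives $|g(t)|\ge Ce^{-\epsilon|k|/2}$ at all other $k$. By (4), $F(k)$ and $g(t)$ have the same sign in the cone, with finitely many exceptions. The sign of $g(t)$ is determined by the position of $t$ among the zeros of $g$. This proves part 1.

**Sufficiency of (4E).** In the irrational case, apply (4E) to the matrix with rows $\theta_1\ell$ and $\theta_j\ell$. Its columns are independent over $\mathbb Q$, so $\theta_j/\theta_1\in\mathbb Q$. After rescaling, $\ell\in\mathcal L^2$ and all $\theta_j$ are integers. Then $g(t)=P(e^t)$ for a polynomial $P$ with real algebraic coefficients. The real zeros of $g$ lie in $\mathcal L$, so the description is algebraically polygonal.

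**Necessity of (4E).** Suppose (4E) fails. After changing signs of rows and columns, there are $\ell,\theta\ell\in\mathcal L^2$ with $\ell_1>0>\ell_2$ and $\theta>0$, where $\theta$ and $\ell_1/\ell_2$ are irrational. Choose a prime $p$ such that the four numbers $e^{\ell_i},e^{\theta\ell_i}$ are units at all primes above $p$. Define $t_0,u,v$ by
$$u=e^{t_0},\qquad v=e^{\theta t_0},\qquad u+v=1/p .$$
With $t=\langle\ell,k\rangle$, the function $1/p-e^t-e^{\theta t}$ is an exponential sum. By Proposition 2.2, $Z=\{k:t<t_0\}$ is a separation set. Suppose that $Z$ is algebraically polygonal.

The line $t=t_0$ must be a boundary line in that description. Otherwise a thin, distant half-strip around it meets no boundary line. Its points in $(2\mathbb N)^2$ then lie all inside or all outside $Z$, contradicting Theorem B.5. Hence $\kappa(\ell_1,\ell_2,t_0)\in\mathcal L^3$ for some real $\kappa\ne0$.

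Theorem B.4, applied to $(\ell_1,\ell_2)^T(1,\theta,\kappa)$, gives $\kappa\in\mathbb Q+\mathbb Q\theta$. After scaling, $\kappa=i+j\theta$ with integers $i,j$ not both zero. Then $u^i(1/p-u)^j=e^{\kappa t_0}$ is algebraic. The left side is a nonconstant rational function of $u$, so $u$ and $v$ are algebraic.

Theorem B.4 now applies to $(1,\theta)^T(\ell_1,\ell_2,t_0)$ and gives $t_0\in\mathbb Q\ell_1+\mathbb Q\ell_2$. Therefore $u$ and $v$ are units above $p$, which contradicts $u+v=1/p$. This proves part 3.

**Computing the description.** Assume (4E). The data for one cone can be certified by a finite computation. The relations $\omega_j-\omega_0=\theta_j\ell$ amount to identities between algebraic numbers, since either $\ell$ or all $\theta_j$ are integral. Theorem B.3 decides which case applies. The strict inequalities need checking only at two rational directions. We enumerate certified cones until they cover the quadrant.

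The rational case was already effective. In the irrational case, $g=P(e^t)$ with $P(0)\neq0$. Factoring $P$ gives a computable $c>0$ with
$$|g(t)|\ge c\min\{1,\operatorname{dist}(t,g^{-1}(0))\}^{\deg P}.$$
Theorem B.3 finds the finitely many $k$ with $g(t)=0$. At all other $k$, Theorem B.2 gives $|g(t)|\ge(|k|+2)^{-C}$ with computable $C$. This exceeds the error in (4) beyond a computable bound, below which we evaluate $F$ exactly.

**Deciding emptiness.** Fix the parities by substituting $k=2z+e$ with $e\in\{0,1\}^2$, and expand the Boolean combination. It remains to solve, in $z\in\mathbb Z^2$, a system of conditions $\langle\omega,z\rangle=\gamma$ and $\langle\omega,z\rangle>\gamma$. Here $0\neq\omega\in\mathcal L^2$ and $\gamma\in\mathcal L$, and the conditions include $z_1,z_2>-1$.

If an equation occurs, Theorem B.3 gives its solutions as the empty set, a point or an arithmetic progression. On a progression, each other condition defines a computable interval of integers.

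Otherwise let $K=\{\xi:\langle\omega,\xi\rangle\ge0\text{ for all }\omega\}$, a cone in the quadrant. By (4E) and Theorem B.3, we can decide whether $\det(\omega,\omega')=0$. Nonzero signs can be found numerically. So we can determine $K$, and there are three cases.

- If $K=\{0\}$, then $\min_\omega\langle\omega,\xi\rangle$ has a computable negative upper bound on the unit circle. This bounds all solutions.
- If $K$ has interior points, large multiples of an interior lattice vector are solutions.
- If $K$ is a ray through $\xi$, the conditions with $\omega\perp\xi$ define an open strip. The other conditions hold far along this strip.

In the last case, suppose first that $\xi$ is a primitive integer vector. Extending it to a lattice basis reduces the strip to conditions in one integer variable. If instead $\xi$ has irrational slope, (4E) makes the normals of the strip rational multiples of one $\ell\in\mathcal L^2$. The strip is then $\gamma<\langle\ell,z\rangle<\gamma'$ with $\gamma,\gamma'\in\mathcal L$. By Theorem B.5, a solution exists exactly when $\gamma<\gamma'$. ∎

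### C.3 Proof of Theorem 2.5

We build a signed system in which a signal takes very long to pass between two indices $o$ and $o'$. We then build graphs that can be separated only after it arrives. Fix integers $a\ge10^6$ and $m\ge a^2$.

**The signed system.** The $6m+3$ indices are $b_1,\dots,b_{2m}$ and those of the path
$$u_m,\dots,u_1,\ o,\ c_0,\dots,c_{2m},\ o',\ u'_1,\dots,u'_m .$$
The symmetric matrix $S$ has entry $1$ between consecutive path indices, and
$$S(b_j,c_{j-1})=1,\qquad S(b_j,c_j)=-1 .$$
Its diagonal is $1$ at $o$, $o'$ and each $b_j$. All other entries are zero. Put $x=e_o$ and
$$\rho_o=\rho_{o'}=1+\tfrac2a,\qquad \rho_{u_j}=\rho_{u'_j}=a+\tfrac1a,\qquad \rho_{c_j}=a+1,\qquad\rho_{b_j}=2 .$$
The *mirror map* reverses the path and sends $e_{b_j}$ to $-e_{b_{2m+1-j}}$. It commutes with $S$ and $\rho$.

**The top eigenvalue.** Let $\lambda$ be the largest eigenvalue of $T$. For $z>1/2$, put $g(z)=1/(2z-1)$. Eliminating the $b_j$ from $z\rho-S$ leaves a tridiagonal Schur complement $J(z)$ on the path. Its entry between $c_{j-1}$ and $c_j$ is $g(z)-1$, and its other entries between consecutive indices are $-1$. Its diagonal entry at $c_j$ is $z(a+1)-2g(z)$ for $0<j<2m$, and $z(a+1)-g(z)$ for $j=0,2m$.

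Since $g(1)=1$, the matrix $J(1)$ splits into scalars $a-1$ and two mirror blocks. The first block has the quadratic form
$$\frac1a\big(v(o)-av(c_0)\big)^2+\frac1a\sum_{j=0}^m\big(v(u_j)-av(u_{j+1})\big)^2,$$
where $u_0=o$ and $v(u_{m+1})=0$. This form is positive definite, so $\lambda<1$.

At $v(u_j)=a^{-j}$ and $v(c_0)=1/a$, the form equals $a^{-2m-1}$. Extend this vector by zero on the rest of the path and by the minimizing values on the $b_j$. Then $v^T(\rho-S)v=a^{-2m-1}$ and $v^T\rho v\ge1$. Therefore
$$0<1-\lambda\le a^{-2m-1},\qquad 0<t:=g(\lambda)-1\le a^{-2m}. \tag{5}$$
All entries of $J(\lambda)$ between consecutive indices are nonzero, so $\lambda$ is simple. Let $\psi$ be a unit eigenvector, and from now on put $v=\rho^{-1/2}\psi$. Note that $|v|\le1$ entrywise.

Each row of $T$ has at most four nonzero off-diagonal entries, each of modulus at most $a^{-1/2}$. The off-diagonal part thus has norm at most $0.004$. The diagonal is nonnegative, so $\lambda=\|T\|$ and all other eigenvalues have smaller modulus. Outside $\{o,o'\}$ the diagonal is at most $1/2$. Hence the part of $\psi$ outside $\{o,o'\}$ has norm at most $0.004/(\lambda-1/2)\le0.01$.

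**Localization.** For $0<j<2m$, the equation $J(\lambda)v=0$ on the path gives
$$|v(c_j)|\le t\max\{|v(c_{j-1})|,|v(c_{j+1})|\}.$$
By induction, $|v(c_j)|\le t^{\min(j,2m-j)}$. Also $|v(b_m)|=g(\lambda)|v(c_{m-1})-v(c_m)|\le2t^{m-1}$.

The index $c_m$ cuts the system into two halves. Let $\phi$ equal $\psi$ on the half containing $o$ and zero elsewhere. The vector $\rho^{1/2}(T-\lambda)\phi$ is supported on $c_{m-1},b_m,c_m$, with respective entries
$$-v(c_m),\qquad v(c_m),\qquad v(c_{m-1})-v(b_m).$$
Thus $\|(T-\lambda)\phi\|\le5t^{m-1}$.

The mirror map sends $\psi$ to $\pm\psi$. If the sign were negative, then $v(c_m)=0$ and $\langle\phi,(T-\lambda)\phi\rangle=0$. This would make $\phi$ a second top eigenvector, which is impossible. So we may take $\psi(o)=\psi(o')\ge0.7$.

It follows that $\phi/\psi(o)$ is within $0.015$ of $e_o$, and the contraction $T/\lambda$ moves it by at most $8t^{m-1}$. By (5) and symmetry, for $i\in\{o,o'\}$ and $j\le a^{m^2}$,
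$$\|(T/\lambda)^je_i-e_i\|\le0.03+8jt^{m-1}\le0.04 .$$
For these two indices, (2) reads $f_k(i)=\langle T^{k_2}e_i,\rho_o\rho^{-1}T^{k_1}e_o\rangle$, and $\|\rho_o\rho^{-1}\|=1$. So for $k_1,k_2\le a^{m^2}$, the number $\lambda^{-|k|}f_k(i)$ is within $0.08$ of $\langle e_i,e_o\rangle$. In particular,
$$2|f_k(o')|\le|f_k(o)-f_k(o')|\qquad\text{for }k_1,k_2\le a^{m^2}. \tag{6}$$

**The graphs.** We first define an unweighted graph $H$. It has a node $(i,\sigma,z)$ for each index $i$, sign $\sigma$ and $z\in\mathbb Z_4$. Write $V_i^\sigma$ for the four nodes with given $i$ and $\sigma$. The edges are:

1. $(i,\sigma,z)\sim(j,S_{ij}\sigma,z)$, whenever $i\ne j$ and $S_{ij}\ne0$;
2. $(i,+,z)\sim(i,-,z)$, whenever $S_{ii}=0$;
3. $(i,\sigma,0)\sim(i,\sigma,1)$, $(i,\sigma,2)\sim(i,\sigma,3)$ and $(i,+,z)\sim(i,-,z+1)$, for $i\in\{o,o'\}$;
4. $(o,\sigma,z)\sim(o',\tau,z)$, for all signs $\sigma,\tau$.

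In $H'$, replace the four edges $(o,+,z)\sim(o',+,z)$ by $(o,+,z)\sim(o',+,z+1)$. In either graph, call these four the *switch edges*. The set $Y=V_o^+\cup V_{o'}^+$ induces two 4-cycles in $H$ and one 8-cycle in $H'$. The edges of type 3 form an 8-cycle on $V_{o'}^+\cup V_{o'}^-$.

So far each closed degree is at most $7$ and depends only on the mirror orbit of the index. We raise it to $a\rho_i$, an integer between $8$ and $2a^2$. Divide the $3m+2$ orbits into as few batches of at most $a^2$ orbits as possible. Give each batch $2a^2$ numbered padding nodes. Join a node that needs $d$ more neighbours to the first $d$ padding nodes of its batch, and discard unused padding nodes. Both graphs are now connected, with at most $60m$ nodes and degrees at most $16a^2$.

Obtain $G$ and $G'$ by replacing every node with two adjacent twins and every edge with four edges. Label both twins A over $V_o^+$ and both twins B over $V_o^-$. Elsewhere label one twin A and the other B. These graphs have at most $120m$ nodes and degrees at most $33a^2$.

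**The heights.** Lift a vector $f$ to the function equal to $\sigma f(i)$ on $V_i^\sigma$ and zero on padding nodes. In both $H$ and $H'$, the matrices $W$ and $R$ act on lifts as $S$ and $a\rho$. Let $\chi_k$ be the lift of $a^{-|k|}f_k$.

Put $s_k=(M_H^T)^{k_2}\mathbf 1$. Consider the functions whose values at non-padding nodes depend only on the mirror orbit of the index. They form an invariant space on which the matrices of $H$ and $H'$ agree. So $s_k$ is the same for both graphs, and it is constant on $V_o^\pm\cup V_{o'}^\pm$.

We have $M_G=M_H\otimes\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, and likewise for $G'$. For $k\ne0$, both twins over a node therefore have the feature $\frac12(s_k+\chi_k,\ s_k-\chi_k)$. Twin edges have height zero, and an edge over $ww'$ has height
$$\max\{|s_k(w)-s_k(w')|,\ |\chi_k(w)-\chi_k(w')|\}.$$
We may thus apply (1) by counting components in $H$ and $H'$ with these heights. Every switch edge has height $h^*=a^{-|k|}|f_k(o)-f_k(o')|$.

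**No early separation.** Let $k\ne0$ and $k_1,k_2\le a^{m^2}$. Below $h^*$ the sublevel graphs coincide. By (6), every edge of the 8-cycle on $V_{o'}^+\cup V_{o'}^-$ has height at most $h^*$. So from level $h^*$ on, $Y$ lies in one component of each graph. The graphs differ only inside $Y$, so their components agree.

At $k=0$ all heights are $0$ or $2$, with the same multiplicities in $G$ and $G'$. All A-labelled nodes over $Y$ have a common A-labelled padding neighbour. Hence the edges over switch edges do not affect the components at level $0$. At level $2$ both graphs are connected.

**Eventual separation.** It suffices to show that every edge leaving $Y$ is higher than $h^*$. Then at level $h^*$ the set $Y$ forms two components in $H$ and one in $H'$, and all other components agree.

Let $k=(j,0)$ and $j\to\infty$. Then $\lambda^{-j}f_k$ tends to a positive multiple of $v$, so $(a/\lambda)^jh^*\to0$. The lift of $v$ exceeds $0.69$ on $Y$ and is at most $0.01$ elsewhere. Every edge leaving $Y$ therefore eventually has height at least a positive constant times $(\lambda/a)^j$.

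Let $k=(0,j)$. Both $\lambda^{-j}f_k(o)$ and $\lambda^{-j}f_k(o')$ tend to $\psi(o)^2$, so again $(a/\lambda)^jh^*\to0$. Edges from $Y$ to $V_o^-$, $V_{o'}^-$ or padding nodes eventually have height at least a positive constant times $(\lambda/a)^j$. The remaining edges leaving $Y$ join nodes of different closed degrees. Their heights have positive limits, because $s_k$ tends to a positive multiple of the vector of closed degrees.

Finally, take $m=\lfloor n/120\rfloor$ and $a=\lfloor\sqrt{\Delta/120}\rfloor$. For large $\Delta_0$, these satisfy $a\ge10^6$, $m\ge a^2$, $120m\le n$, $33a^2\le\Delta$ and $a^{m^2}\ge\Delta^{cn^2}$ with an absolute $c>0$. ∎

### C.4 Proof of Theorem 2.6

Work on the disjoint union, which has $N\le2n$ nodes and at most $N$ labels. It suffices to show that the sign of each function (3) stabilizes on each parity class. Put $q=\det R\le(\Delta+1)^N$, so that $qM$ is an integer matrix.

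**The bases.** We use the classical discriminant argument. Let $\nu_1,\dots,\nu_d\in[0,1]$ be the distinct eigenvalues of $M^2$. The product $\det(zR-W)\det(zR+W)$ is an integer polynomial in $z^2$ with leading coefficient $q^2$ and these roots. Its primitive square-free part has a nonzero integer discriminant, so
$$q^{4d-4}\prod_{r<r'}(\nu_r-\nu_{r'})^2\ge1.$$
All differences have modulus at most $1$. Hence each has modulus at least $\delta:=q^{-2N}$.

**The coefficients.** Fix $k_1$ and $e\in\{0,1\}$. Then $F(k_1,2j+e)=\sum_r c_r\nu_r^j$, where
$$c_r=\sum_i\langle E_rM^eu_i,M^{k_1}X_i\rangle,\qquad E_r=\prod_{r'\ne r}\frac{M^2-\nu_{r'}}{\nu_r-\nu_{r'}} .$$
The matrix $R^{1/2}E_rR^{-1/2}$ is an orthogonal projection, so $\|E_r\|\le\sqrt N$. Since $M$ is stochastic, $|c_r|\le2N^3$.

The numbers $q^2\nu_r$ are algebraic integers. Therefore so are
$$z_r=q^{k_1+1}c_r\prod_{r'\ne r}(q^2\nu_r-q^2\nu_{r'}).$$
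Galois conjugation permutes the $z_r$, and each has modulus at most $L:=2N^3q^{k_1+2N}$. If $c_r\ne0$, taking the norm gives $|z_r|\ge L^{1-N}$, and hence $|c_r|\ge L^{-N}$.

**Proof of the theorem.** If $c_r=0$ for every positive $\nu_r$, the sequence vanishes for $j\ge1$. Otherwise let $\nu_r$ be the largest base with a nonzero coefficient. The other terms have total modulus at most $2N^4(1-\delta)^j\nu_r^j$. The sign is therefore that of $c_r$ once
$$j>\delta^{-1}\log(2N^4L^N).$$
The right side is at most $(1+k_1)\Delta^{O(n^2)}$. Exchanging the two arguments of the inner product in (3) proves the statement with $k_1$ and $k_2$ exchanged. ∎
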